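# Homogeneous Control-Affine Systems with One Control: Normal Forms up to Dimension Six, and for Goursat Type in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clelland, Moseley and Wilkens listed the homogeneous point-affine control systems with quadratic cost, one control, and two or three states. We keep their assumptions that the drift and the control field are independent and bracket-generating, and we classify these systems locally for up to six states. The only repetition in our list comes from the sign of the control. For seven or more states we give an exhaustive list of normal forms when the two fields span a Goursat distribution, a condition which is automatic for at most four states. We also confirm the conjecture that the arbitrary function in the three-dimensional list can be normalized.

## 1 Introduction

In [6], Clelland, Moseley and Wilkens studied the local geometry of optimal control problems of the form
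$$\dot x=v_1(x)+u\,v_2(x),\qquad \tfrac12\int u^2\,dt\to\min .$$
Here $x$ ranges over an $n$-manifold $M$, and the drift $v_1$ and the control field $v_2$ are pointwise independent. In the language of [5, 6], the admissible velocities form a rank 1 strictly affine *point-affine distribution* $\mathcal F=v_1+\operatorname{span}(v_2)$, and the integrand is a quadratic cost $Q$ on $\mathcal F$.

A general cost $\frac12G(x)u^2$ is brought to the form above by rescaling $v_2$, which is then unique up to sign. A *local isometry* is therefore a local diffeomorphism carrying $(v_1,v_2)$ to $(\tilde v_1,\pm\tilde v_2)$. We call $(\mathcal F,Q)$ *homogeneous* if any two points are related by a local isometry. Throughout the paper we assume that
$$D=\operatorname{span}(v_1,v_2)$$
is bracket-generating. This covers both the bracket-generating and the almost bracket-generating $\mathcal F$ allowed in [6].

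Theorems 2.2 and 2.3 of [6] list the homogeneous structures for $n=2$ and $n=3$. Two of the three-dimensional normal forms contain an arbitrary function, which the authors conjectured could be normalized. Biggs and Remsing have since classified invariant control-affine systems on three-dimensional Lie groups under several equivalence relations (see [4]). For $n=4$ the closest work is the classification of left-invariant sub-Riemannian Engel structures, begun by Almeida [1] and completed by Beschastnyi and Medvedev [2]. Our problem in that dimension amounts to theirs together with the choice of a unit drift. In dimension five, homogeneous $(2,3,5)$ distributions with nontrivial isotropy are classified (see [16]), but that is a different problem. We know of no earlier classification of the structures $(\mathcal F,Q)$ for $n\ge5$.

We extend the classification of [6] in two ways. First, we find all homogeneous structures with $n\le6$ (Theorem 2.2). They fall into thirteen cases, whose parameters are complete invariants up to the sign of $v_2$. The number of moduli is $2,3,4,6,8$ for $n=2,3,4,5,6$.

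Second, we treat every $n\ge7$ when $D$ is a *Goursat distribution*, meaning that each step of the derived flag $D\subset D+[D,D]\subset\cdots$ raises the rank by one (Theorem 2.4). Every homogeneous structure with $n\le4$ is of this type. We obtain seven infinite series, together with exceptional structures in dimensions 7, 8 and 10.

The first result is proved directly, without tables of Lie algebras. The second rests on Lie's classification of Lie algebras of contact vector fields, in the real form given in [8, 11]. The invariant forms in it are versions of Lie's invariant arc lengths and curvatures, which are tabulated in [14, 15].

## 2 Normal forms for homogeneous cases

### 2.1 Reduction to Lie algebras

A *marked algebra* is a real Lie algebra $\mathfrak g$ with an ordered pair $(v_1,v_2)$ of generators. Isomorphisms must respect the pair. If $\dim\mathfrak g=n\ge2$, the corresponding left-invariant vector fields define a homogeneous structure on a Lie group. In exponential coordinates $x\in\mathfrak g$ they are
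$$v_i(x)=\frac{\operatorname{ad}_x}{1-e^{-\operatorname{ad}_x}}\,v_i. \tag{2.1}$$
The following principle is standard (compare [3, 10]).

**Lemma 2.1.** *Every homogeneous structure is locally isometric to (2.1) for some $n$-dimensional marked algebra, and its infinitesimal isometries are the right-invariant vector fields. Two marked algebras give locally isometric structures if and only if $(\mathfrak g,v_1,v_2)\cong(\tilde{\mathfrak g},\tilde v_1,\pm\tilde v_2)$.*

*Proof.* Near a point $p$, choose iterated brackets $w_1,\dots,w_n$ of $v_1,v_2$ which form a frame. Write any other iterated bracket as $\sum f^iw_i$. Local isometries preserve each iterated bracket up to sign, so $f^i(q)=\pm f^i(p)$ for $q$ near $p$. By continuity the $f^i$ are constant. Thus $v_1,v_2$ generate an $n$-dimensional Lie algebra with basis $(w_i)$.

A frame with constant structure functions is locally the left-invariant frame of a Lie group, and the fields commuting with it are the right-invariant ones. Finally, a local isometry induces an isomorphism of the generated algebras, and such an isomorphism integrates to a local isometry. ∎

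### 2.2 At most six states and one control

We now classify marked algebras of dimension $n\le6$. In the solvable cases we construct a basis canonically from $(v_1,v_2)$, so that the constants which appear are invariants.

Often a line $\ell\subset D$ is distinguished. We record it by a parameter $\tau\in\mathbb R\cup\{\infty\}$ and set
$$(X,Y)=(v_1,\,v_2-\tau v_1)\ \text{ if }\ell=\mathbb R(v_2-\tau v_1),\qquad (X,Y)=(v_2,v_1)\ \text{ if }\ell=\mathbb Rv_1\ (\tau=\infty). \tag{2.2}$$

Suppose first that $\mathfrak g$ is solvable. Then $\mathfrak n=[\mathfrak g,\mathfrak g]$ is nilpotent, and it has codimension 1 or 2 because $\mathfrak g=D+\mathfrak n$. Let $\mathfrak n=\mathfrak n_1\supset\mathfrak n_2\supset\cdots$ be its lower central series, and put $N=\mathfrak n/\mathfrak n_2$. The *type* of $\mathfrak n$ is the sequence of nonzero dimensions $\dim\mathfrak n_i/\mathfrak n_{i+1}$. Recall that a subset generates $\mathfrak n$ if and only if it spans $N$.

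In the normal forms below, brackets of basis vectors of $\mathfrak n$ which are not listed are zero.

**Case I: $\mathfrak g$ is solvable and $\mathfrak n$ has codimension 1.** Take $\ell=D\cap\mathfrak n$ in (2.2), and let $\delta=\operatorname{ad}X|_{\mathfrak n}$. Then $\mathfrak g=\mathbb RX\ltimes_\delta\mathfrak n$.

For a nilpotent algebra $\mathfrak n$ with a derivation $\delta$, this semidirect product has derived algebra $\mathfrak n$ exactly when $\delta$ is invertible on $N$. It is generated by $X,Y$ exactly when $Y$ is a cyclic vector for $\delta$ on $N$. So we must classify the triples $(\mathfrak n,\delta,Y)$ with these two properties. The parameter $\tau$ is arbitrary in all subcases.

Since $\dim\mathfrak n\le5$, the possible types are
$$(k),\quad (k,1),\quad (2,1,1),\quad (2,1,1,1),\quad (2,1,2),\quad (3,2),\quad (3,1,1).$$

**Case I.1: type $(k)$.** Here $\mathfrak n$ is abelian, and
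$$\mathfrak n=\mathbb R[z]/(P),\qquad Y=1,\qquad \delta=\text{multiplication by }z,$$
where $P$ is any monic polynomial of degree $n-1$ with $P(0)\ne0$.

**Case I.2: type $(k,1)$, with $k=n-2\in\{2,3,4\}$.** Let $W$ span $\mathfrak n_2$, write $\delta W=2\lambda W$, and put $Y_i=(\delta-\lambda)^iY$ for $i\ge0$. The Leibniz rule says that $[Y_{i+1},Y_j]+[Y_i,Y_{j+1}]=0$. Hence
$$[Y_i,Y_j]=(-1)^im_{i+j}W,\qquad \sum_{i=0}^ka_iY_i=cW,$$
where $P=\sum a_iz^i$ is the monic characteristic polynomial of $\delta-\lambda$ on $N$. Invertibility means $P(-\lambda)\neq0$.

Skew-symmetry gives $m_{2j}=0$. Since $W$ is central, $\sum_ia_im_{i+j}=0$ for all $j\geq 0$. Conversely, any nonzero sequence with these two properties defines a Lie algebra with basis $Y_0,\dots,Y_{k-1},W$. The recurrence makes the bracket formula valid for the index $k$ as well, so $\delta$ is a derivation.

Let $R$ be the minimal polynomial of the linearly recurrent sequence $m_1,m_3,m_5,\dots$. Separating even and odd $j$ shows that the recurrence holds exactly when $R(z^2)$ divides $P$. Thus $R$ has degree 1 or 2. After scaling $W$, exactly one of the following holds:

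* (a) $m_{2j+1}=\mu^j$ and $P=(z^2-\mu)P_1$, with $P_1$ monic of degree $n-4$;
* (b) $n=6$, $P=z^4+a_2z^2+a_0$, and $(m_1,m_3)$ equals $(1,\mu)$ or $(0,1)$, with $m_3^2+a_2m_1m_3+a_0m_1^2\ne0$.

The constants $\lambda$ and $c$ are subject only to $P(-\lambda)\ne0$.

**Case I.3: type $(2,1,1)$ or $(2,1,1,1)$, with $n=5$ or $6$.** The elements $a$ with $[a,\mathfrak n_2]\subset\mathfrak n_4$ project to a $\delta$-invariant line in $N$. This line does not contain the cyclic vector $Y$, so it is spanned by $e_1=(\delta-\rho)Y$ for a unique $\rho$.

Put $e_{i+1}=[Y,e_i]$. Since $\mathfrak n_5=0$, the Jacobi identity gives $[e_1,e_3]=0$. Hence $Y,e_1,\dots,e_{n-2}$ is a basis of $\mathfrak n$, and
$$[Y,e_i]=e_{i+1},\qquad [e_1,e_2]=\kappa e_4,\qquad \delta Y=\rho Y+e_1,\qquad \delta e_1=\sigma e_1+ae_2+be_3+ce_4 .$$
Here $e_{n-1}=0$, and $c,\kappa$ are absent when $n=5$. The Leibniz rule for the pairs $(Y,e_i)$ forces
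$$\delta e_2=(\rho+\sigma)e_2+ae_3+be_4,\qquad \delta e_3=(2\rho+\sigma)e_3+(a+\kappa)e_4,\qquad \delta e_4=(3\rho+\sigma)e_4 .$$
The only remaining nontrivial pair is $(e_1,e_2)$, which gives $\kappa(3\rho+\sigma)=\kappa(\rho+2\sigma)$. The conditions on the parameters are therefore
$$\kappa(\sigma-2\rho)=0,\qquad \rho\sigma\ne0 .$$

**Case I.4: type $(2,1,2)$, with $n=6$.** Now $\mathfrak n$ is the free three-step nilpotent algebra on $Y$ and $Y_1=\delta Y$, so $\delta Y_1$ may be prescribed freely. With $W=[Y,Y_1]$,
$$\delta Y_1=pY+qY_1+aW+b[Y,W]+c[Y_1,W],\qquad p\ne0 .$$

**Case I.5: type $(3,2)$, with $n=6$.** The kernel of the bracket $\Lambda^2N\to\mathfrak n_2$ is a line. It therefore equals $\Lambda^2N_0$ for a unique plane $N_0\subset N$, which is $\delta$-invariant. Let $\rho$ be the eigenvalue of $\delta$ on $N/N_0$, and put $T_0=(\delta-\rho)Y$ and $T_1=\delta T_0$. These project to a basis of $N_0$. We obtain
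$$[Y,T_i]=W_i\quad(i=0,1),\qquad \delta T_1=pT_0+qT_1+aW_0+bW_1,$$
$$\delta W_0=\rho W_0+W_1,\qquad \delta W_1=pW_0+(\rho+q)W_1 .$$
The pair $(T_0,T_1)$ imposes nothing, so the only condition is $\rho p\ne0$.

**Case I.6: type $(3,1,1)$, with $n=6$.** The radical of the form $\Lambda^2N\to\mathfrak n_2/\mathfrak n_3$ is an invariant line $N_1$. The centralizer of $\mathfrak n_2$ projects to an invariant plane $N_2$. Since $\mathfrak n_3$ is central, the Jacobi identity gives $N_1\subset N_2$.

Let $\rho_1,\rho_2,\rho_3$ be the eigenvalues of $\delta$ on $N/N_2$, $N_2/N_1$, $N_1$. Put $T=(\delta-\rho_1)Y$ and $S=(\delta-\rho_2)T$. Then $\mathfrak n$ has a basis $Y,T,S,W,U$ with
$$[Y,T]=W,\qquad [Y,W]=U,\qquad [Y,S]=\alpha U,\qquad [T,S]=\beta U,$$
$$\delta S=\rho_3S+aW+bU,\qquad \delta W=(\rho_1+\rho_2)W+\alpha U,\qquad \delta U=(2\rho_1+\rho_2)U .$$
The last two formulas are the Leibniz rule for $(Y,T)$ and $(Y,W)$. The pairs $(Y,S)$ and $(T,S)$, together with invertibility, give
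$$a=\alpha(\rho_1+\rho_2-\rho_3)-\beta,\qquad \beta(\rho_3-2\rho_1)=0,\qquad \rho_1\rho_2\rho_3\ne0 .$$
The other pairs impose nothing.

**Case II: $\mathfrak g$ is solvable and $\mathfrak n$ has codimension 2.** For a basis $X,Y$ of $D$, put $Z=[X,Y]$, $\delta=\operatorname{ad}X|_{\mathfrak n}$ and $\theta=\operatorname{ad}Y|_{\mathfrak n}$. The Jacobi identity on $D\oplus\mathfrak n$ says that $\delta,\theta$ are derivations with
$$[\delta,\theta]=\operatorname{ad}Z . \tag{2.3}$$
Both sides are derivations, so it suffices to check (2.3) on generators of $\mathfrak n$.

The operators $\delta,\theta$ commute on $N$. The pair $X,Y$ generates $\mathfrak g$ exactly when $Z$ is a cyclic vector for them on $N$. Since $\dim\mathfrak n\le4$, the algebra $\mathfrak n$ is abelian or has type $(2,1)$, $(3,1)$ or $(2,1,1)$.

**Case II.1: $\mathfrak n$ is abelian.** Then $\mathfrak n$ is a cyclic module over a polynomial ring:
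$$\mathfrak n=\mathbb R[z_1,z_2]/J,\qquad [v_1,v_2]=1,\qquad [v_i,f]=z_if\quad(f\in\mathfrak n).$$
Any ideal $J$ of codimension $n-2$ occurs. It is an invariant, being the annihilator of $[v_1,v_2]$. These ideals are the real points of the Hilbert scheme of $n-2$ points in the plane, which is smooth of dimension $2(n-2)$ [9]. Explicit generators for them are given in [7].

In the other three cases, let $\mathfrak a$ be the center of $\mathfrak n$ for types $(2,1)$ and $(3,1)$, and let $\mathfrak a=\mathfrak n_2$ for type $(2,1,1)$. On the plane $\mathfrak n/\mathfrak a$, the elements of $D$ act by commuting operators with a cyclic vector. So exactly one line $\ell\subset D$ acts by scalars. We use it to define $X$, $Y$ and the free parameter $\tau$ by (2.2).

Put $Z_1=\delta Z$ and $W=[Z,Z_1]\neq0$. There are constants $p,q,\beta$ and elements $\xi,\zeta\in\mathfrak a$ such that
$$\delta Z_1=pZ+qZ_1+\zeta,\qquad \theta Z=\beta Z+\xi,\qquad \theta Z_1=\beta Z_1+\delta\xi . \tag{2.4}$$
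The last equation is (2.3) applied to $Z$. Applied to $Z_1$, equation (2.3) becomes
$$(\delta^2-q\delta-p)\xi-(\theta-\beta)\zeta=W . \tag{2.5}$$
The Leibniz rule for $(Z,Z_1)$ reads
$$\delta W=qW+[Z,\zeta],\qquad \theta W=2\beta W+[\xi,Z_1]+[Z,\delta\xi]. \tag{2.6}$$
Each normal form below includes $[Z,Z_1]=W$ and (2.4).

**Case II.2: type $(2,1)$, with $n=5$.** Here $\delta W=qW$, $\theta W=2\beta W$, $\xi=cW$ and $\zeta=dW$. The only condition is (2.5), namely
$$pc+\beta d=-1 .$$

**Case II.3: type $(3,1)$, with $n=6$.** Again $\delta W=qW$ and $\theta W=2\beta W$. For $U\in\mathfrak a\setminus\mathbb RW$, write
$$\delta U=\rho U+aW,\qquad \theta U=\sigma U+bW .$$
These formulas and (2.4) define derivations. Equation (2.3) holds on $U$ exactly when
$$a(\sigma-2\beta)=b(\rho-q).$$
The vector $Z$ is cyclic exactly when $\xi,\zeta$ are not both in $\mathbb RW$. We take $U$ to be the first of them outside $\mathbb RW$. Then (2.5) gives one of the following:

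* (a) $\xi=U$ and $\zeta=cW+dU$, with $p=\rho^2-q\rho-d(\sigma-\beta)$ and $a\rho-bd-c\beta=1$;
* (b) $\xi=cW$ and $\zeta=U$, with $\sigma=\beta$ and $b=-1-pc$.

**Case II.4: type $(2,1,1)$, with $n=6$.** As in Case I.3, the centralizer of $\mathfrak n_2$ gives an invariant line in $N$, spanned by $Z_1-\rho Z$. Let $\sigma$ be the eigenvalue of $\delta$ on this line. Then
$$[Z,W]=U,\qquad [Z_1,W]=\rho U,\qquad p=-\rho\sigma,\qquad q=\rho+\sigma .$$
Write $\xi=cW+c'U$ and $\zeta=dW+d'U$. By (2.6) and the Leibniz rule for $(Z,W)$,
$$\delta W=qW+dU,\qquad \delta U=(\rho+q)U,\qquad \theta W=2\beta W+c\sigma U,\qquad \theta U=3\beta U .$$
The pair $(Z_1,W)$ imposes nothing further. We have
$$(\delta-\rho)(\delta-\sigma)W=\rho\sigma W+d(\rho+q)U,\qquad (\delta-\rho)(\delta-\sigma)U=2\rho qU .$$
So (2.5) is equivalent to
$$c\rho\sigma-\beta d=1,\qquad \rho(cd+qc')=\beta d' .$$

**Case III: $\mathfrak g$ is not solvable.** For a symmetric $2\times2$ matrix $B$ with invertible determinant, let $\mathfrak s(B)$ be the Lie algebra with basis $s_1,s_2,Z$ and brackets
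$$[s_1,s_2]=Z,\qquad [s_i,Z]=B_{i2}s_1-B_{i1}s_2 . \tag{2.7}$$
Every generating pair of a three-dimensional simple algebra satisfies (2.7) for a unique $B$. Indeed, $[s_i,Z]$ has no $Z$-component because $\operatorname{tr}\operatorname{ad}s_i=0$. The Jacobi identity makes $B$ symmetric, and perfectness makes it invertible.

The Killing form of $\mathfrak s(B)$ is $-2\operatorname{diag}(B,\det B)$. So for real $B$ we obtain $\mathfrak{so}(3)$ if $B$ is positive definite, and $\mathfrak{sl}_2(\mathbb R)$ otherwise.

Let $\mathfrak g=\mathfrak s\ltimes\mathfrak r$ be a Levi decomposition. Since $n\le6$, either $\mathfrak g$ is semisimple of dimension 6, or $\dim\mathfrak s=3$. In the latter case the $\mathfrak s$-module $\mathfrak r$ is trivial, or adjoint, or contains the standard module $V=\mathbb R^2$ of $\mathfrak{sl}_2(\mathbb R)$.

**Case III.1: $\dim\mathfrak s=3$ and $\mathfrak r$ is a trivial module.** Then
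$$\mathfrak g=\mathfrak s(B)\oplus\mathfrak r,\qquad v_i=(s_i,r_i),$$
where $(\mathfrak r,r_1,r_2)$ is a solvable marked algebra of dimension $n-3$. Thus $\mathfrak r=0$, or $\mathfrak r=\mathbb R$ with $(r_1:r_2)\in\mathbb{RP}^1$, or $\mathfrak r$ belongs to Case I.1 or II.1. Both summands are canonical, so $B$ and $(\mathfrak r,r_1,r_2)$ are invariants.

Every such pair generates $\mathfrak g$. The subalgebra it generates maps onto $\mathfrak s(B)$, so it contains the unique Levi factor, and it also maps onto $\mathfrak r$.

**Case III.2: $n=6$, and $\mathfrak g$ is semisimple or $\mathfrak r$ is adjoint.** An adjoint radical is abelian, since $[\mathfrak r,\mathfrak r]$ is a proper submodule. So $\mathfrak g$ is a perfect Lie algebra, free of rank 3, over one of the rings
$$A=\mathbb R\times\mathbb R,\qquad \mathbb C,\qquad \mathbb R[t]/(t^2).$$
The elements $v_1,v_2,[v_1,v_2]$ form a basis modulo each maximal ideal of $A$, and hence over $A$. The argument for (2.7) now gives
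$$\mathfrak g=\mathfrak s(B)\text{ over }A,\qquad v_i=s_i,\qquad \det B\in A^\times .$$

If $B$ is real, the $v_i$ generate only a three-dimensional real subalgebra. Suppose that $B$ is not real. Since $[v_i,[v_j,Z]]=-B_{ij}Z$, the real subalgebra they generate contains $AZ$. By (2.7) it is then all of $\mathfrak g$.

The same formula recovers $(A,B)$ from the operators $\operatorname{ad}v_i\operatorname{ad}v_j$ on the span of $Z$ and the $[v_i,[v_j,Z]]$. So the invariant is a non-real $B$, taken up to automorphisms of $A$.

**Case III.3: $\mathfrak r$ contains $V$.** The quotient $\mathfrak g/\mathfrak r$ determines $B$, which is not positive definite. For each such $B$, fix matrices $s_1,s_2\in\mathfrak{sl}_2(\mathbb R)$ satisfying (2.7).

Either $\mathfrak r=V$ is abelian, or $\mathfrak r=V\oplus\mathbb RC$ with $[\mathfrak s,C]=0$. In the second case, equivariance and the Jacobi identity give
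$$[C,w]=\lambda w,\qquad [w,w']=\nu\det(w,w')\,C,\qquad \lambda\nu=0\qquad(w,w'\in V).$$
Write $v_i=s_i+b_i+c_iC$ with $b_i\in V$. If $C$ is present and $\nu=0$, generation requires $(c_1,c_2)\ne0$. Scaling $C$ leaves three alternatives:

* (a) $n=5$, and $C$ is absent;
* (b) $n=6$, $\nu=0$, $\lambda$ is arbitrary, and the first nonzero $c_i$ equals 1;
* (c) $n=6$, $\nu=1$, $\lambda=0$, and $c_1,c_2$ are arbitrary.

By Malcev's theorem, the Levi factors are the algebras $\exp(\operatorname{ad}w)\mathfrak s$ with $w\in V$. By Schur's lemma, an isomorphism inducing the identity on $\mathfrak g/\mathfrak r$ is therefore some $\exp(\operatorname{ad}w)$ composed with scalings of $V$ and $C$.

The map $\exp(\operatorname{ad}w)$ replaces $b_i$ by $b_i-L_iw$, where $L_i=s_i+\lambda c_iI$ (and $L_i=s_i$ in (a)). The $s_i$ have no common eigenvector, so $w\mapsto(L_1w,L_2w)$ is injective. Hence a unique $w$ makes $(b_1,b_2)$ orthogonal to the image of this map. The resulting pair is nonzero, since otherwise $v_1,v_2\in\mathfrak s\oplus\mathbb RC$. Scaling $V$, together with $C$ in (c), gives
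$$L_1^{T}b_1+L_2^{T}b_2=0,\qquad |b_1|^2+|b_2|^2=1 . \tag{2.8}$$
The only freedom left is the sign of $(b_1,b_2)$.

Conversely, suppose that (2.8) holds. The subalgebra generated by $v_1,v_2$ contains a Levi factor $\exp(\operatorname{ad}w)\mathfrak s$. By (2.8) it does not lie in $\exp(\operatorname{ad}w)(\mathfrak s\oplus\mathbb RC)$, so it contains $\exp(\operatorname{ad}w)V$. It is then all of $\mathfrak g$, because $(c_1,c_2)\ne0$ in (b) and $[V,V]=\mathbb RC$ in (c).

This exhausts the cases. They are mutually exclusive, since they are distinguished by the structure of $\mathfrak g$. Each subcase of Case I has $n$ parameters once its relations are imposed, and each subcase of Case III has at most $n$. Case II.1 has $2n-4$, Case II.2 has 5, and Cases II.3 and II.4 have at most 8. With Lemma 2.1, we have proved the following.

**Theorem 2.2.** *Let $\mathcal F$ be a rank 1 strictly affine point-affine distribution on a manifold of dimension $n\le6$, with $D$ bracket-generating and with a positive definite quadratic cost $Q$. Then $(\mathcal F,Q)$ is homogeneous if and only if it is everywhere locally isometric to*
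$$\mathcal F=v_1+\operatorname{span}(v_2),\qquad Q(v_1+uv_2)=\tfrac12u^2,$$
*where $v_1,v_2$ are the fields (2.1) of one marked algebra from the following cases.*

| $n$ | Cases | Number of moduli |
|---|---|---|
| 2 | I.1, II.1 | 2 |
| 3 | I.1, II.1, III.1 | 3 |
| 4 | I.1, I.2, II.1, III.1 | 4 |
| 5 | I.1–I.3, II.1, II.2, III.1, III.3 | 6 |
| 6 | I.1–I.6, II.1, II.3, II.4, III.1–III.3 | 8 |

*With the parameters taken as specified in each case, every marked algebra occurs exactly once. Two distinct entries are locally isometric if and only if they are exchanged by $v_2\mapsto-v_2$. The last column is the largest dimension of a parameter set.*

**Remark 2.3.** We can now settle the conjecture in [6, Appendix A.2]. The canonical framing in Case 2.3 of that paper is $v_1=T+c_1Y$, $v_2=\epsilon Y$, where $\epsilon=\operatorname{sgn}H_{x^1}$ and
$$T=\partial_{x^1},\qquad Y=\phi E,\qquad E=x^3\partial_{x^1}+\partial_{x^2}+H\partial_{x^3},\qquad \phi=(\epsilon H_{x^1})^{-1/2}.$$
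(The factor $\phi$ is omitted from $v_2$ in the statement of [6, Theorem 2.3]; we follow the derivation given there.) The cost in this framing is a constant multiple of $u^2$. The two normal forms in question have
$$H=F\tan(c_3x^1)+F_{20}(x^2)\sqrt F\qquad\text{and}\qquad H=-F\tanh(c_3x^1)+F_{20}(x^2)\sqrt F,$$
with $F=c_3(x^3)^2\pm c_4$ respectively and $F_{20}$ arbitrary.

Both satisfy $E(H_{x^1})=2H_{x^1}H_{x^3}$ and $\phi_{x^1x^1}=\mp c_3^2\phi$. Since $[T,Y]=\phi_{x^1}E+\epsilon\phi^{-1}\partial_{x^3}$, these identities give
$$[T,[T,Y]]=\mp c_3^2\,Y,\qquad [Y,[T,Y]]=-\epsilon T .$$
So the marked algebra belongs to Case III.1 and does not depend on $F_{20}$. By Lemma 2.1, a local change of coordinates makes $F_{20}=0$.

### 2.3 Seven or more states and one control

Now let $n\ge7$, and suppose that $D$ is Goursat. Let $J^k$ be the space of $k$-jets of functions $y(x)$, and let $\mathcal C$ be the rank 2 contact distribution on $J^{n-2}$. We use three published results.

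1. On an open dense set, a Goursat distribution is locally equivalent to $\mathcal C$ (see [13]). By Bäcklund's theorem, every infinitesimal symmetry of $\mathcal C$ is the prolongation of a contact vector field on $J^1$ (see [15, Chapter 4]).

2. By [8, Theorems 1–3], a transitive real Lie algebra of contact fields on $J^1$, of finite dimension at least 7, is locally contact equivalent to one of the following:
   * the prolongation of a Lie algebra of vector fields on the plane;
   * the algebra with characteristic functions $1,\,x,\,y,\,y',\,x^2,\,xy',\,(y')^2$;
   * $\mathfrak{su}(2,1)$ acting on $S^3$, or $\mathfrak{sp}_4(\mathbb R)$ acting on $\mathbb{RP}^3$.

3. By [11], a transitive real Lie algebra of vector fields on the plane, of finite dimension $n\ge7$, is locally equivalent either to the projective algebra $\mathfrak{sl}_3(\mathbb R)$ or to one of seven series. Each member of a series is spanned by $\partial_x$, the abelian ideal
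$$\mathfrak i=\{f(x)\partial_y:\ P(d/dx)f=0\},$$
and the further generators in the table below. Here $P$ is monic of degree $r$. It is arbitrary in the first two rows, and $P=z^r$ in the others.

By homogeneity, we may move the base point into any open dense set. So we may assume that $D=\mathcal C$, and that any given contact transformation of $J^1$ prolongs to $J^{n-2}$ near the base point. By Lemma 2.1, the infinitesimal isometries form an $n$-dimensional algebra which is transitive on an open subset of $J^{n-2}$. We may therefore take it to be one of the algebras above.

**Cases IV.1–IV.7: the seven series.** Put $w=P(d/dx)y$ and $\varphi=|w|^{-1/(r+1)}$, and let primes denote total derivatives. We define two linear forms on $\mathcal C$ as follows.

| Case | Further generators | $r$ | $\omega^1$ | $\omega^2$ |
|---|---|---|---|---|
| IV.1 | none | $n-1$ | $dx$ | $w\,dx$ |
| IV.2 | $y\partial_y$ | $n-2$ | $dx$ | $dw/w$ |
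| IV.3 | $x\partial_x+\alpha y\partial_y$ | $n-2$ | $\lvert w\rvert^{1/(r-\alpha)}dx$ | $dw/w$ |
| IV.4 | $x\partial_x+(ry+x^r)\partial_y$ | $n-2$ | $e^{-w/r!}\,dx$ | $dw$ |
| IV.5 | $x\partial_x,\ y\partial_y$ | $n-3$ | $dw/w$ | $dw'/w'$ |
| IV.6 | $2x\partial_x+(r-1)y\partial_y,\ x^2\partial_x+(r-1)xy\partial_y$ | $n-3$ | $\varphi^{-2}dx$ | $\varphi\varphi''\,dx$ |
| IV.7 | $x\partial_x,\ y\partial_y,\ x^2\partial_x+(r-1)xy\partial_y$ | $n-4$ | $\lvert\varphi''/\varphi\rvert^{1/2}dx$ | $d\log\lvert\varphi^3\varphi''\rvert$ |

The derivative $y^{(n-1)}$ occurs only linearly, and $y^{(n-1)}dx$ is read as $dy^{(n-2)}$. In Case IV.3 we must have $\alpha\ne r$, since otherwise $w$ would be an invariant function on $J^{n-2}$.

Let $\Omega\subset J^{n-2}$ be the open dense set where these forms are smooth and $\omega^1\ne0$. On $\mathcal C$ over $\Omega$, the form $\omega^1$ is a nonzero multiple of $dx$, and $\omega^2$ contains $dy^{(n-2)}$ with nonzero coefficient. So the two forms are a basis of $\mathcal C^*$.

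We claim that in each row the algebra preserves both forms and is transitive on $\Omega$. The ideal $\mathfrak i$ fixes $x,w,w',\dots$ and acts simply transitively on $y,\dots,y^{(r-1)}$. It therefore suffices to examine the other $n-r$ generators on the remaining $n-r$ coordinates.

In Case IV.1 there is only $\partial_x$. In Cases IV.2–IV.4 the further generator acts on $(x,w)$ as
$$w\partial_w,\qquad x\partial_x+(\alpha-r)w\partial_w,\qquad x\partial_x+r!\,\partial_w,$$
respectively, and the claim follows. In Case IV.5 the two further generators scale $w$ and $w'$ with the independent weights $(-r,-r-1)$ and $(1,1)$.

In Case IV.6 the last generator prolongs to $x^2\partial_x-(r+1)xw\partial_w$ on $(x,w)$. Hence the further generators act as
$$2x\partial_x+\varphi\partial_\varphi-\varphi'\partial_{\varphi'}-3\varphi''\partial_{\varphi''},\qquad x^2\partial_x+x\varphi\partial_\varphi+(\varphi-x\varphi')\partial_{\varphi'}-3x\varphi''\partial_{\varphi''}.$$
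These preserve $\varphi^{-2}dx$ and $\varphi^3\varphi''$. Together with $\partial_x$, they are transitive on $(x,\varphi,\varphi')$.

Case IV.7 adds to these a scaling of $\varphi$. It preserves the two listed forms and moves $\varphi^3\varphi''\neq0$. This proves the claim.

**Case IV.8: the seven-dimensional algebra in item 2.** Here $n=7$. The characteristic function 1 gives the field $\partial_y$, and the other six fields project onto the affine algebra of the $(x,y')$-plane.

The plane curve $x\mapsto(x,y'(x))$ has equi-affine arc length $|y'''|^{1/3}dx$. Its equi-affine curvature is a constant multiple of $K=(|y'''|^{-2/3})''$. A dilation by $t$ multiplies these by $t^{2/3}$ and $t^{-4/3}$. So the forms
$$\omega^1=|K|^{1/2}|y'''|^{1/3}dx,\qquad \omega^2=dK/K$$
are invariant. They are a basis of $\mathcal C^*$ on the set $\Omega\subset J^5$ where $y'''\ne0$ and $K\ne0$. The equi-affine algebra is transitive on 3-jets of plane curves without inflection, and dilations move $K$. Hence the full algebra is transitive on $\Omega$.

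In Cases IV.1–IV.8, the functions $\omega^i(v_j)$ are invariant under a transitive algebra, so they are constant. Conversely, any constant invertible matrix $(\omega^i(v_j))$ defines invariant sections $v_1,v_2$ of $\mathcal C$. These give a homogeneous structure on each component of $\Omega$.

**Case IV.9: $\mathfrak{sl}_3(\mathbb R)$, $\mathfrak{su}(2,1)$ and $\mathfrak{sp}_4(\mathbb R)$.** Let $(e,h,f)$ be a real principal $\mathfrak{sl}_2$-triple in one of these algebras. Its span has an irreducible complement of dimension 5, 5 or 7 respectively. Let $z\ne0$ be a highest weight vector of this complement. In Appendix A we show that the planes which occur are
$$D=\operatorname{span}(e,\ f+z), \tag{2.9}$$
and that each such plane is Goursat.

We collect these cases in the following statement.

**Theorem 2.4.** *Let $\mathcal F$ be a rank 1 strictly affine point-affine distribution on a manifold of dimension $n\ge7$, with a positive definite quadratic cost $Q$. Suppose that $D$ is Goursat and that $(\mathcal F,Q)$ is homogeneous. Then $(\mathcal F,Q)$ is locally isometric to*
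$$\mathcal F=v_1+\operatorname{span}(v_2),\qquad Q(v_1+uv_2)=\tfrac12u^2,$$
*where one of the following holds:*

* *$v_1,v_2$ are sections of $\mathcal C$ over a component of $\Omega$, and $(\omega^i(v_j))$ is a constant invertible matrix. The forms $\omega^i$ are those of one of Cases IV.1–IV.7 (with $\alpha\neq n-2$ in Case IV.3), or of Case IV.8 if $n=7$.*
* *$n=8$ or $10$, and $v_1,v_2$ are the fields (2.1) for a basis of the plane (2.9). The algebra is $\mathfrak{sl}_3(\mathbb R)$ or $\mathfrak{su}(2,1)$ if $n=8$, and $\mathfrak{sp}_4(\mathbb R)$ if $n=10$.*

*Conversely, all these structures are homogeneous and of Goursat type. In particular, only the seven series occur for $n=9$ and for $n\ge11$.*

**Remark 2.5.** The list in Theorem 2.4 is exhaustive, but we have not removed its repetitions. Lemma 2.1 decides whether two entries are isometric.

The number of moduli in this list is exactly $n$. Cases I.1 and II.1 make sense in every dimension. Case IV.1 has the form of Case I.1, with $P(0)=0$ allowed. Case IV.2 is Case II.1 with $J$ containing a polynomial of degree one. Each of these depends on $n$ parameters, and the other cases depend on at most five. Finally, Case I.1 is of Goursat type, and its $n$ parameters are invariants up to the sign of $v_2$.

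## 3 Conclusion

The homogeneous bracket-generating systems with one control are now known for $n\le6$, and in every dimension for Goursat type. Their normal forms involve finitely many constants and no arbitrary functions.

Up to dimension four, the number of moduli equals the number of states. This persists for Goursat structures with $n\ge7$. Without the Goursat condition it fails from dimension five onward, because Case II.1 has $2n-4$ moduli for every $n$. We have not classified structures with $n\ge7$ which are not of Goursat type, nor structures with several controls.

## Appendix A. Normal forms for Case IV.9

Let $\mathfrak g$ be $\mathfrak{sl}_3(\mathbb R)$, $\mathfrak{su}(2,1)$ or $\mathfrak{sp}_4(\mathbb R)$. Identify a neighborhood of the base point in $J^{n-2}$ with a neighborhood of the identity in the group, so that $D$ becomes a plane in $\mathfrak g$.

Let $\mathfrak c_j$ be the isotropy algebra of the image of the base point in $J^{n-2-j}$. By transitivity, $\dim\mathfrak c_j=j$. Moreover $D=\mathbb RX\oplus\mathfrak c_1$ for some $X$. A point of $J^{k+1}$ is a line in the contact plane of $J^k$, and for the base point this line is spanned by the image of $X$. Therefore
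$$\mathfrak c_{j-1}=\{c\in\mathfrak c_j:\ [c,X]\in\mathbb RX+\mathfrak c_j\},\qquad 1\le j\le n-3. \tag{A.1}$$

For the first two algebras put $m=2$. In these cases $J^1$ is locally the flag manifold of $\mathbb{RP}^2$, or $S^3$. For $\mathfrak{sp}_4(\mathbb R)$ put $m=3$. In this case $J^2$ is locally the manifold of isotropic flags.

In all three cases $\mathfrak b=\mathfrak c_{m+3}$ complexifies to a Borel subalgebra. Thus $\mathfrak b=\bigoplus_{i\ge0}\mathfrak g_i$ for the grading $\mathfrak g=\mathfrak g_{-m}\oplus\dots\oplus\mathfrak g_m$ by height of roots. Let $h\in\mathfrak g_0$ act on $\mathfrak g_i$ by $2i$.

The only $\mathfrak b$-invariant plane in $\mathfrak g/\mathfrak b$ is the image of $\mathfrak g_{-1}$, so this is the contact plane. Hence $X=f+b$ with $0\ne f\in\mathfrak g_{-1}$ and $b\in\mathfrak b$.

Since $\mathfrak c_{m+2}\ne\mathfrak b$, equation (A.1) shows that $\mathbb Rf$ is not $\mathfrak g_0$-invariant. So $f$ has nonzero components in both negative simple root spaces of the complexification. There is then a unique $e\in\mathfrak g_1$ with $[e,f]=h$. It is real by uniqueness, and $(e,h,f)$ is a principal triple.

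Let $z$ span $\mathfrak g_m$, and put $z_i=(\operatorname{ad}f)^iz$. The vectors $z_0,\dots,z_{2m}$ span the irreducible complement of the triple, and
$$\mathfrak b=\operatorname{span}(e,h,z_0,\dots,z_m)=[f,\mathfrak g_{>0}]\oplus\operatorname{span}(e,z).$$
As in Kostant's slice construction [12], conjugation by $\exp\mathfrak g_{>0}$ removes the component of $b$ in $[f,\mathfrak g_{>0}]$, one degree at a time. This conjugation preserves $\mathfrak b$ and the form of (A.1). We may therefore assume that
$$X=f+\alpha e+\beta z .$$

Define $\mathfrak b_1=\mathbb Re$, and $\mathfrak b_j=\operatorname{span}(e,h,z_0,\dots,z_{j-3})$ for $2\le j\le m+3$. For $i<m$ we have $[z_i,z]=0$, since this bracket has degree $2m-i>m$. Consequently, with $z_{-1}=0$,
$$[e,X]=h,\qquad [h,X]=-2X+4\alpha e+(2m+2)\beta z,\qquad [z_i,X]\in-z_{i+1}+\mathbb Rz_{i-1}\quad(i<m). \tag{A.2}$$
Thus $[\mathfrak b_{j-1},X]\subset\mathbb RX+\mathfrak b_j$.

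Starting from $\mathfrak c_{m+3}=\mathfrak b_{m+3}$, equation (A.1) and a comparison of dimensions give $\mathfrak c_j=\mathfrak b_j$ by descending induction. In particular, $D=\operatorname{span}(e,f+\beta z)$. Since $D$ generates $\mathfrak g$, we have $\beta\ne0$. Rescaling $z$ gives (2.9).

Conversely, let $X=f+z$. Each $\mathfrak b_j$ is a subalgebra. Indeed, for $j<m+3$ the only bracket of two $z_i$ in $\mathfrak b_j$ which can be nonzero is $[z_1,z_2]\in\mathbb Rz_0$, when $m=3$. By (A.2), the derived flag of $D=\mathbb RX+\mathfrak b_1$ passes through the spaces $\mathbb RX+\mathfrak b_j$ until it reaches $\mathbb Rf+\mathfrak b$. It then continues through $\mathfrak g_{\ge-1},\dots,\mathfrak g_{\ge-m}=\mathfrak g$. Each step raises the dimension by one, so $D$ is Goursat. ∎
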